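# On the smallest norm of a saturated Simple Recurrent Network simulating a finite automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitarchuk et al. (2024a) turn any Deterministic Finite Automaton (DFA) with $n$ states into a saturated Simple Recurrent Network (SRN). At saturation margin $\beta$, its parameters have squared Euclidean norm of order $\beta^2n^2$. We determine how far this can be lowered over a fixed alphabet. We first construct, for every DFA, a saturated SRN of squared norm $O(\beta^2\log n)$. It reads one letter per step, has polynomial width, uses $O(\log n)$ bits of precision, and starts from the all-ones hidden vector, which is not counted as a parameter. We then prove that every saturated SRN of polynomial width has squared norm at least $(4-o(1))\beta^2\log_2 n$, where $n$ is the size of the minimal DFA of its language. The width restriction can be dropped when every state is reached by infinitely many words, and the constant 4 is optimal.

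## 1 Introduction

The size of a neural network can be measured by its number of neurons or by the norm of its parameters. The norm is closely tied to training: weight decay penalizes it, and an optimizer started near the origin has to travel that far.

We study this quantity for saturated SRNs, whose neurons only take the values 0 and 1 (Merrill et al., 2020). Mitarchuk et al. (2024a) observe that in finite precision the sigmoid saturates once its argument exceeds a constant $J$ in absolute value, and they study the stationarity of gradient descent around such networks. Their algorithm DFA2SRN, adapted from Minsky (1967), shows that saturated networks recognize every regular language. Their experiments then track the Euclidean distance to its output. For $n$ states and $s$ letters, that output has squared norm
$$J^2ns\big((9n-8)s+5\big).$$
How close to the origin is the nearest saturated network for the same language?

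Earlier refinements of Minsky's construction reduce the number of neurons (Alon et al., 1991; Indyk, 1995; Horne & Hush, 1996). For the norm, there is an obstacle at $\beta^2n$. Suppose that the weights are integer multiples of the margin $\beta$ and that the initial vector is binary. A squared norm of $\beta^2R$ then allows at most $R$ neurons and $R$ nonzero weights, hence $2^{O(R\log R)}$ languages. For $s\ge2$, DFAs with $n$ states recognize $n^{\Omega(n)}$ languages, so most of these need $R=\Omega(n)$.

We go exponentially below this obstacle and show that one cannot go further. Over a fixed alphabet, our contributions are the following.

- **A lower bound** (Theorem 5). A saturated SRN of margin $\beta$ and squared norm $\beta^2R$ has at most $2^{R/4+O(1+\sqrt R)}$ hidden states that are reached by infinitely many words, whatever its width. The coefficient $1/4$ is optimal.
- **A construction** (Theorem 8). Every $n$-state DFA is simulated by a saturated SRN of squared norm $O(\beta^2\log n)$, with polynomial width, logarithmic precision and the all-ones initial vector.
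- **A characterization** (Corollary 9). At polynomial width, the smallest squared norm is $\Theta(\beta^2\log n)$ for *each* regular language whose minimal DFA has $n\ge2$ states.

Section 2 fixes the definitions. Section 3 gives an inequality for one recurrent step, and Section 4 derives the lower bound from it. Section 5 presents the construction, and Section 6 discusses the assumptions and related works. The longer proofs are in the appendices.

## 2 Preliminaries

Throughout, $\Sigma$ is a fixed alphabet of $s\ge2$ one-hot encoded letters, and implicit constants depend only on $s$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\oplus$ for concatenation.

### 2.1 Elements of Deep Learning

**Definition 1 (Saturated SRN).** Take parameters $\theta=(\mathbf U,\mathbf W,\mathbf b,\mathbf v,c)$ and an initial vector $\mathbf h_0\in[0,1]^h$. On a word $a_1\cdots a_T$, set
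$$\mathbf z_t=\mathbf Ua_t+\mathbf W\mathbf h_{t-1}+\mathbf b,\qquad \mathbf h_t=\mathbb 1[\mathbf z_t>0].$$
The word is accepted if $\langle\mathbf v,\mathbf h_T\rangle+c>0$. This network is a *saturated SRN of margin $\beta>0$ and width $h$* if, on every word, all the $\mathbf z_t[i]$ and $\langle\mathbf v,\mathbf h_T\rangle+c$ have absolute value at least $\beta$.

For $\beta>J$, this is the behavior of a finite precision SRN of Mitarchuk et al. (2024a) whose affine parts incur no rounding. The factors $\sigma(1-\sigma)$ used by back propagation are then exactly zero. As in that paper, $\mathbf h_0$ is not part of $\theta$.

### 2.2 Elements of Language Theory

A DFA has a set of states $Q$, an initial state, a transition function $\delta$ extended to words, and a set of accepting states $F$. A state of a DFA, or a hidden vector of an SRN, is *visited* if some word leads to it. It is *recurrent* if infinitely many words do.

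Two words that lead to the same hidden vector lead to the same state of the minimal DFA. Hence a saturated SRN has at least as many visited states, and at least as many recurrent states, as the minimal DFA of its language.

### 2.3 Elements of Information Theory

Entropy $H$ and mutual information $I$ are measured in nats. The letter $g$ denotes independent standard Gaussian noise. We use the following published result.

**Theorem 2** (Guo et al., 2005; Palomar & Verdú, 2006; Payaró & Palomar, 2009). *Let $S\in\mathbb R^N$ take finitely many values, and let $Y=\mathrm{Diag}(\sqrt{\lambda})S+g$ for $\lambda\in[0,\infty)^N$. Then $I(S;Y)$ is a concave, continuously differentiable function of $\lambda$, and*
$$\frac{\partial I(S;Y)}{\partial\lambda_i}=\tfrac12\,\mathbb E\,\mathrm{Var}(S[i]\mid Y).$$

On the boundary the derivatives are one-sided, and the formula holds by continuity.

For a finitely valued random vector $V$ and $y\in\mathbb R$, put
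$$V^y=e^{y/2}V+g,\qquad I_V(y)=I(V;V^y).$$
The function $I_V$ is nondecreasing, with limits $0$ and $H(V)$. By Theorem 2,
$$I_V(y)\le\min\big\{H(V),\ \tfrac12e^y\,\mathbb E\|V-\mathbb EV\|^2\big\}.\tag{1}$$
For a uniform sign $S\in\{-1,1\}$, the quantity $\mathbb E\,\mathrm{Var}(S\mid Y)$ equals $\mu(\lambda):=\mathbb E\big(1-\tanh(\lambda+\sqrt\lambda\,g)\big)^2$. Theorem 2 therefore gives
$$\int_0^\infty\mu(\lambda)\,d\lambda=2\ln2.\tag{2}$$

## 3 Information Through One Saturated Step

A bound on the norm does not bound the width, since a neuron can collect its margin from many small weights. We therefore look at the hidden vector through Gaussian noise of every possible strength. This noise is only a tool of the analysis, and the network remains deterministic.

**Lemma 3.** *For every matrix $\mathbf M$ and every $\beta>0$, there is a function $d\ge0$ with*
$$\int_{\mathbb R}d(y)\,dy=\frac{\ln2}{4}\cdot\frac{\|\mathbf M\|^2}{\beta^2}$$
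*and the following property. Let $Z$ be finitely valued, suppose that all coordinates of $\mathbf MZ+\mathbf b$ always have absolute value at least $\beta$, and let $X=\mathbb 1[\mathbf MZ+\mathbf b>0]$. Then for all $y,\eta\in\mathbb R$,*
$$I_X(y+\eta)\le I_Z(y)-I_Z'(y)+e^\eta d(y).\tag{3}$$

The proof is in Appendix A. A first consequence shows where the constant 4 comes from.

**Proposition 4.** *If one letter permutes a set $\Omega$ of visited states of a saturated SRN of margin $\beta$, then $|\Omega|\le2^{\|\mathbf W\|^2/(4\beta^2)}$.*

**Proof.** Take $Z$ uniform on $\Omega$ and $\mathbf M=\mathbf W$, absorbing the letter into the bias. Then $X$ and $Z$ have the same law, so (3) with $\eta=0$ reads $I_Z'\le d$. Integrating over $\mathbb R$ gives $\ln|\Omega|\le\int d$. ∎

## 4 Saturated SRN and Memory

In general, letters bring in new information, states merge, and the uniform law on the states is not preserved. These effects only change the lower order term.

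**Theorem 5.** *There is a constant $C_1=C_1(s)$ such that the following holds. Consider a saturated SRN of margin $\beta$ and width $h$, and set*
$$R=\frac{\|\mathbf U\|^2+\|\mathbf W\|^2}{\beta^2},\qquad K=2^{R/4+C_1(1+\sqrt R)}.$$
*Then the network has:*

1. *at most $K$ recurrent hidden states;*
2. *at most $K(1+\ln h)$ visited hidden states.*

The bias, the decoder and the initial vector play no role in this bound, and the weights may be arbitrary real numbers.

The proof is in Appendix B, and we describe its idea here. Averaging $I_Z-I_Z'$ over an exponentially distributed shift of $y$ gives back $I_Z(y)$. Inequality (3) can therefore be chained along a word, with the noise level decreasing by a random amount at each letter. At the beginning the noise hides the state, and at the end it reveals it. Each noise level is used about once, so the total gain of information is about $\int d$. The parameter $\eta$ supplies a small correction that makes the schedule end at the right level.

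## 5 A class of small norm

### 5.1 Circuits with multiplicities

**Definition 6.** A *circuit* is a finite set of gates. Each gate $u$ has a set of sources (gates or letters), an integer threshold $\kappa_u\ge1$, an initial value, and a multiplicity $A_u$ that is a power of two.

At time $t\ge1$, the gate $u$ is on if at least $\kappa_u$ of its sources are on. Source gates are read at time $t-1$, and a letter is on if it equals $a_t$. An additional output gate accepts when one of its source gates is on at the current time. Letters and the output have multiplicity 1. The *cost* of the circuit is
$$\sum_{\text{wires }u'\to u}A_u/A_{u'}.$$

**Lemma 7.** *For every $\beta>0$, a circuit of cost $\mathcal C$ is simulated by a saturated SRN of margin $\beta$ with $\mathbf h_0=(1,\dots,1)$ and $\|\theta\|^2\le(4\mathcal C+2)\beta^2$.*

*Suppose that $N$ bounds the number of gates, the thresholds and the multiplicities. Then the width is $O(N^4)$, and all weights are integer multiples of $\beta/A_*$ for a power of two $A_*=O(N^4)$. The absolute values of the weights entering any neuron sum to $O(N\beta)$.*

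The proof, in Appendix C.1, replaces each gate by $A_u$ identical neurons.

### 5.2 From a DFA to an SRN of small norm

**Theorem 8.** *There is a constant $C_2=C_2(s)$ such that, for every $\beta>0$, the language of any DFA with $n\ge2$ states is recognized by a saturated SRN of margin $\beta$ with*
$$\mathbf h_0=(1,\dots,1),\qquad h\le n^{C_2},\qquad\|\theta\|^2\le C_2\,\beta^2\log_2n.$$
*If $\beta$ is a power of two, the affine parts incur no rounding in any binary format that has at least $C_2\log_2n$ mantissa bits and whose range covers $[\beta n^{-C_2},\beta n^{C_2}]$.*

By Lemma 7, a lookup table of polynomial size has constant cost if its inputs have a large enough polynomial multiplicity. Raising the multiplicity by a constant factor costs a constant and takes one time step. Amplifying the $\log_2 n$ bits of a state side by side would thus cost about $\log^2n$. We instead send them one after the other through a single amplifying line, next to a second line for the letters.

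The tables then know the state only with a logarithmic delay. A cascade of selectors makes up for it. The cascade starts from the answers for all possible recent suffixes and halves the length of the unresolved suffix at each step. Appendix C.2 gives the full construction.

**Corollary 9.** *Let $L$ be a regular language whose minimal DFA has $n\ge2$ states. Let $\nu(L)$ be the infimum of $\|\theta\|^2/\beta^2$ over the saturated SRNs of margin $\beta$ and width at most $n^{C_2}$ that recognize $L$. Then*
$$4\log_2n-O(\sqrt{\log n})\ \le\ \nu(L)\ \le\ C_2\log_2n.$$
*If all states of the DFA are recurrent, the same bounds hold with no restriction on the width.*

**Proof.** The upper bound is Theorem 8. For the lower bound we may assume $R\le4\log_2n$. Item 2 of Theorem 5 then gives $\log_2n\le R/4+O(\sqrt{\log n})$. When all states are recurrent, item 1 gives the same inequality at any width. ∎

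### 5.3 How tight is Theorem 5?

*The coefficient $1/4$ is optimal.* Consider the words whose $k$-th letter from the end is $a$. Their minimal DFA has $n=2^k$ states, all recurrent. Take a chain of $k$ gates of multiplicity 1, initially off, leading from the letter $a$ to the output. Its cost is $k+1$. Lemma 7 gives $\|\theta\|^2\le(4\log_2n+6)\beta^2$.

*Item 2 must depend on the width.* Consider the words of length exactly $k\ge2$, whose minimal DFA has $k+2$ states. Take a chain of gates $0,\dots,k$ leading to the output, where gate $0$ has no source and is the only gate initially on. Give gate $i$ multiplicity $A^{k-i}$, with $A\in[k,2k)$ a power of two. The cost is at most 2, so $\|\theta\|^2\le10\beta^2$, while $\ln h=O(k\ln k)$.

## 6 Discussion

Within the limits of Corollary 9, the smallest norm of a saturated SRN measures the memory a language needs. Up to a constant factor, it does not depend on how complicated the transition table is. Our results locate saturated networks in parameter space and make no claim about whether an optimizer finds them.

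Theorem 8 is asymptotic. Our constant $C_2$ is polynomial in $s$ but very large, and its best value is open. Two features of the construction are necessary:

- **The format must grow with $n$.** In a fixed format, nonzero weights are bounded away from zero, and the counting argument of the introduction applies.
- **The initial vector cannot be one-hot.** If $\|\mathbf h_0\|\le1$, the first step forces each row of $[\mathbf U\ \mathbf W\ \mathbf b]$ to have norm at least $\beta/\sqrt3$. Some automata need $n^{\Omega(1)}$ neurons (Alon et al., 1991).

Theorem 5 tolerates inexact saturation. Suppose that a sigmoid SRN in exact arithmetic keeps all hidden pre-activations at distance at least $\beta$ from zero, and that $\varepsilon:=e^{-\beta}\sqrt h\,\|\mathbf W\|/\beta<1$. Replace the sigmoid by the step function. By induction on time, hidden coordinates move by at most $e^{-\beta}$ and pre-activations by at most $\varepsilon\beta$. The theorem therefore bounds the number of sign patterns of the original network, with $R/(1-\varepsilon)^2$ in place of $R$.

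**Related works**

The notion of $\beta$-saturation is due to Mitarchuk et al. (2024b). Savarese et al. (2019) study the smallest norm that represents a function with a shallow ReLU network of unbounded width, and Jacot (2025) relates the norm of residual networks to circuit size. The closest characterization we know is that of Mușat (2026). For looped transformers with weights on a fixed grid, the smallest squared norm is proportional to the Kolmogorov complexity divided by its logarithm. Corollary 9 shows a different behavior for saturated SRNs whose weights may be polynomially small.

Several of our ingredients have precedents. Duplicating neurons to change a norm appears in Neyshabur et al. (2015). Ganguli et al. (2008) use divergent chains to amplify a signal, and they measure recurrent memory under Gaussian noise. Passing a state serially through a delay line is an idea from the simulations of Siegelmann et al. (1997). The representation of entropy as an integral of estimation errors is due to Guo et al. (2005).

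## A Proof of Lemma 3

By scaling, assume $\beta=1$. Let $\mathbf m_i$ be the rows of $\mathbf M$ and $\rho_i=\|\mathbf m_i\|^2$. Define
$$d(y)=\frac{e^y}{8}\sum_{i:\,\rho_i>0}\mu(e^y/\rho_i).$$
By (2), $\int d=\frac18\cdot2\ln2\cdot\sum_i\rho_i$, as required.

By Theorem 2, the function
$$f(\lambda,\lambda')=I\big(Z\oplus X;\ (\sqrt\lambda Z\oplus\sqrt{\lambda'}X)+g\big)$$
is concave. It satisfies $f(e^y,0)=I_Z(y)$ and $f(0,e^{y+\eta})=I_X(y+\eta)$. Bounding $f$ by its tangent plane at $(e^y,0)$ gives
$$I_X(y+\eta)\le I_Z(y)-I_Z'(y)+\frac{e^{y+\eta}}2\sum_i\mathbb E\,\mathrm{Var}(X[i]\mid Z^y).\tag{4}$$

If $\rho_i=0$, then $X[i]$ is constant. Otherwise put $\lambda=e^y/\rho_i$ and $z=\langle\mathbf m_i,Z\rangle+\mathbf b[i]$. From $Z^y$ one can compute
$$\hat z=e^{-y/2}\langle\mathbf m_i,Z^y\rangle+\mathbf b[i]=z+\lambda^{-1/2}g_1,$$
where $g_1$ is a standard Gaussian independent of $Z$. Estimate $X[i]$ by $\frac12(1+\tanh(\lambda\hat z))$. When $z\ge1$, the error is
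$$\tfrac12\big(1-\tanh(\lambda z+\sqrt\lambda g_1)\big)\le\tfrac12\big(1-\tanh(\lambda+\sqrt\lambda g_1)\big).$$
When $z\le-1$, the same bound holds with $-g_1$ in place of $g_1$. The conditional mean minimizes the mean squared error, so $\mathbb E\,\mathrm{Var}(X[i]\mid Z^y)\le\mu(\lambda)/4$. Substituting in (4) proves (3). ∎

## B Proof of Theorem 5

Let $d$ be given by Lemma 3 for $\mathbf M=[\mathbf U\ \mathbf W]$, and set $D=\int d=R\ln2/4$. For an integer $m\ge2$, define
$$\Lambda=\ln m,\qquad\ell=\lceil\sqrt\Lambda\rceil,\qquad y_*=\ln(8\Lambda)>0,\qquad T_m=\lceil\ln h+y_*+1+\Lambda\ell\rceil.$$

**Lemma 10.** *Suppose that $m$ distinct hidden states are reached either (a) by words of one common positive length, or (b) by words of length at least $T_m$. Then*
$$\Lambda\le(1+1/\ell)D+(y_*+\ell)\ln s+4.$$

**Proof.** Choose one such word for each state, and draw one of these $m$ words uniformly. Let $T$ be the common length in case (a), and $T=T_m$ in case (b). Let $a_1,\dots,a_T$ be the last $T$ letters of the word. Let $X_0$ be the hidden state just before them and $X_t$ the state after $a_t$. Thus $X_T$ is uniform on $m$ points of $\{0,1\}^h$.

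*One step.* Put $Z_t=a_t\oplus X_{t-1}$. Mutual information is subadditive over channels with independent noises, so (1) gives
$$I_{Z_t}(y)\le I_{X_{t-1}}(y)+\iota(y),\qquad\iota(y):=\min\{e^y/2,\ \ln s\}.$$
Since $I_{Z_t}$ is bounded and nondecreasing, integration by parts gives
$$\int_0^\infty e^{-x}\big(I_{Z_t}-I_{Z_t}'\big)(y+x)\,dx=I_{Z_t}(y).$$
Let $E$ be exponential with mean 1. Applying (3) at $y+E$ and averaging, we obtain, for all $y$ and $\eta$,
$$\mathbb E\,I_{X_t}(y+E+\eta)\le I_{X_{t-1}}(y)+\iota(y)+e^\eta\,\mathbb E\,d(y+E).\tag{5}$$

*The schedule.* Take independent variables $(E_t)_{t\in\mathbb Z}$, exponential with mean 1, and an independent $\varphi$, uniform on $[0,1]$. They serve only to choose where the deterministic functions $I_{X_t}$ are evaluated. Set
$$\xi_t=\sum_{j=0}^{\ell-1}\Big(1-\frac j\ell\Big)E_{t-j},\qquad\eta_t=1-\frac1\ell\sum_{j=1}^{\ell}E_{t-j},\qquad y_t=y_*+\varphi-(T-t)+\xi_t.$$
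Then $y_t=y_{t-1}+E_t+\eta_t$, and $E_t$ is independent of $(y_{t-1},\eta_t)$. Also $\xi_t\ge0$ and $\mathbb E\xi_t=(\ell+1)/2\le\ell$. Apply (5) conditionally on $(y_{t-1},\eta_t)$ and sum over $t$:
$$\mathbb E I_{X_T}(y_T)\le\mathbb E I_{X_0}(y_0)+\sum_{t=1}^T\mathbb E\,\iota(y_{t-1})+\sum_{t=1}^T\mathbb E\big[e^{\eta_t}d(y_{t-1}+E_t)\big].\tag{6}$$
We bound these four terms from right to left.

*The weights.* The law of $(\eta_t,\xi_{t-1}+E_t)$ does not depend on $t$, and this pair is independent of $\varphi$. We may therefore use one common copy of it in all the summands. Averaging over $\varphi$ turns the summands into integrals of $d$ over disjoint unit intervals. The last sum is thus at most
$$D\,\mathbb Ee^{\eta_1}=D\,e\,(1+1/\ell)^{-\ell}\le(1+1/\ell)D.$$

*The letters.* By the same averaging,
$$\sum_{t=1}^T\mathbb E\,\iota(y_{t-1})\le\mathbb E\int_{-\infty}^{y_*+\xi_0}\iota(y)\,dy\le\tfrac12+(y_*+\ell)\ln s.$$

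*The start.* In case (a), $X_0$ is constant and $I_{X_0}=0$. In case (b), inequality (1) gives $I_{X_0}(y)\le\min\{\Lambda,\,he^y/8\}$. By Markov's inequality, the event $\xi_0>\Lambda\ell$ has probability at most $1/\Lambda$. Outside this event, $y_0\le-\ln h$. Hence $\mathbb EI_{X_0}(y_0)\le9/8$.

*The end.* Let $Y=X_T^{y_*}$, and let $p(\cdot\mid x)$ be its density given $X_T=x$. For distinct binary vectors $x,x'$,
$$\int\sqrt{p(\cdot\mid x)\,p(\cdot\mid x')}=\exp\big(-e^{y_*}\|x-x'\|^2/8\big)\le1/m.$$
With sums ranging over the $m$ states, Jensen's inequality gives
$$H(X_T\mid Y)=\mathbb E\ln\sum_{x}\frac{p(Y\mid x)}{p(Y\mid X_T)}\le2\,\mathbb E\ln\sum_{x}\sqrt{\frac{p(Y\mid x)}{p(Y\mid X_T)}}\le2\ln2.$$
Since $y_T\ge y_*$, we have $I_{X_T}(y_T)\ge\Lambda-2\ln2$.

Inserting the four bounds in (6) proves the lemma, because $2\ln2+\frac98+\frac12<4$. ∎

**Proof of Theorem 5.** As $\Lambda\ge\ln2$ and $\ell=\lceil\sqrt\Lambda\rceil$, the conclusion of Lemma 10 implies $\Lambda\le D+c_s\sqrt\Lambda$ for a constant $c_s$ depending only on $s$. Hence it implies $\Lambda\le(\sqrt D+c_s)^2$.

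Choose $m=\lfloor\exp((\sqrt D+c_s)^2)\rfloor+1$. Neither (a) nor (b) can hold for this $m$. The failure of (b) shows that there are fewer than $m$ recurrent states. Counting each length below $T_m$ separately, the failure of (a) shows that there are at most $mT_m$ visited states.

Finally, $e^D=2^{R/4}$ and $T_m\le(1+\ln h)\cdot O((1+D)^{3/2})$. Both claims follow for a large enough $C_1$. ∎

## C The construction

### C.1 Proof of Lemma 7

By scaling, assume $\beta=1$. Give each gate $u$, including the output with threshold 1, the pre-activation
$$2\,(\text{number of sources that are on}-\kappa_u)+1.$$
This is an odd integer, and it is positive exactly when $u$ must be on.

Replace each gate that is initially off by its complement. To do so, negate its pre-activation and substitute $1-x$ for its value $x$ wherever it is read. All gates now start at 1, every wire has weight $\pm2$, and every gate has an odd bias $b_u=O(N)$.

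Next, replace $u$ by $A_u$ identical neurons. Replace a wire $u'\to u$ by all $A_uA_{u'}$ connections between the copies, each of weight $\pm2/A_{u'}$. Pre-activations are unchanged, and the wire contributes $4A_u/A_{u'}$ to $\|\theta\|^2$.

It remains to pay for the biases. Let $A_*$ be the least power of two with $A_*\ge\sum_uA_ub_u^2$. Add $A_*$ neurons, initially 1, each receiving weight $1/A_*$ from all of them. Their pre-activation is always 1, and they contribute 1 to $\|\theta\|^2$. Replace each bias $b_u$ by weights $b_u/A_*$ from these neurons. This contributes $\sum_uA_ub_u^2/A_*\le1$.

The total is at most $4\mathcal C+2$. The width is at most $2A_*=O(N^4)$, and every $A_u$ divides $A_*$. The absolute weights entering a copy of $u$ sum to $|b_u|$ plus twice the number of its sources, which is $O(N)$. ∎

### C.2 Proof of Theorem 8

**Notation.** Put $k_j=2^j-1-j$, so that $k_0,k_1,k_2,k_3=0,0,1,4$ and $k_{j+1}=k_j+2^j-1$. Let $p\ge3$ be the least integer with $k_p\ge1+\log_2n$, and set $k=k_p$. Since $k_j\ge2^{j-1}$ for $j\ge3$,
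$$p\le k\le2^p\le2k,\qquad k\le8\log_2n.$$

Let $\Gamma=\Sigma\cup\{\bot\}$, with $\delta(q,\bot)=q$. Set $a_t=\bot$ for $t\le0$. Let $q_t$ be the state at time $t$, equal to the initial state for $t\le0$.

**Checkpoints.** Encode the states on $k-1$ bits. For $t=ik+r$ with $i\in\mathbb Z$ and $0\le r<k$, define
$$\gamma_t=\begin{cases}\#&\text{if }r=0,\\ \text{the }r\text{-th bit of }q_{(i-1)k}&\text{otherwise.}\end{cases}$$
The *window* at time $\tau$ is $\omega_\tau=((a_t,\gamma_t))_{\tau-3k<t\le\tau}$.

**Lemma 11.** *There are functions $\hat q$ and $\hat\gamma$ on $(\Gamma\times\{0,1,\#\})^{3k}$ such that $q_\tau=\hat q(\omega_\tau)$ and $\gamma_{\tau+k+1}=\hat\gamma(\omega_\tau)$ for every input and every $\tau$.*

**Proof.** The marks $\#$ give $\tau\bmod k$. The last complete block $[ik,ik+k-1]$ of the window satisfies $\tau-2k+2\le ik\le\tau-k+1$, and it spells $q_{(i-1)k}$. All letters between times $(i-1)k$ and $\tau$ lie in the window. So the window determines $q_t$ for $\tau-2k+1\le t\le\tau$.

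Let $r=(\tau+k+1)\bmod k$. The symbol $\gamma_{\tau+k+1}$ is $\#$ if $r=0$. Otherwise it is the $r$-th bit of $q_{\tau+1-r}$, a state in the range above. On sequences that never occur as windows, define both functions arbitrarily. ∎

**The gates.** Let $P$ be the least power of two with $P\ge3|\Gamma|$. We use three families of gates.

| Gate | Indices | Meant to be on at time $t$ exactly when | Multiplicity |
|---|---|---|---|
| $\mathrm{Del}(i,\alpha)$ | $1\le i<4k$, $\alpha\in\Gamma\sqcup\{0,1,\#\}$ | $\alpha\in\{a_{t-i+1},\gamma_{t-i+1}\}$ | $P^{16i}$ |
| $\mathrm{Win}(\omega)$ | $\omega\in(\Gamma\times\{0,1,\#\})^{3k}$ | $\omega_{t-k}=\omega$ | $P^{6\cdot2^p}$ |
| $\mathrm{Sel}(j,u,w)$ | $0\le j<p$, $u\in\Gamma^{2^j}$, $w\in\Gamma^{2^j-1}$ | the $2^j$ letters ending at time $t-k_j$ spell $u$, and $\delta(q_{t-k_j},w)\in F$ | $P^{4\cdot2^j}$ |

Each gate starts with its intended value at $t=0$, which does not depend on the input.

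For $\alpha\in\Gamma$, let $\mathrm{Del}(0,\alpha)$ denote the input letter $\alpha$. As $\bot$ never occurs at positive times, wires from $\mathrm{Del}(0,\bot)$ are omitted, with thresholds unchanged. Under the intended values, a gate that reads $\mathrm{Del}(i,\alpha)$ while updating at time $t$ learns whether $\alpha$ occurred at time $t-i$. We call $i$ the stage.

**The wires.** We list the wires and check that the intended values at time $t-1$ produce those at time $t\ge1$.

1. The gate $\mathrm{Del}(i,\alpha)$ copies $\mathrm{Del}(i-1,\alpha)$ when $i\ge2$ or $\alpha\in\Gamma$.

2. For $\alpha\in\{0,1,\#\}$, the gate $\mathrm{Del}(1,\alpha)$ has threshold 1 and reads all $\mathrm{Win}(\omega)$ with $\hat\gamma(\omega)=\alpha$. This is correct because $\gamma_t=\hat\gamma(\omega_{t-1-k})$.

3. The gate $\mathrm{Win}(\omega)$ has threshold $6k$ and reads the $6k$ gates of stages $k,\dots,4k-1$ that spell $\omega$.

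4. The gate $\mathrm{Sel}(j,u,w)$ has threshold $2^j+1$ and two groups of sources. The first group consists of the $2^j$ gates of stages $k_j,\dots,k_{j+1}$ that spell $u$. The second group consists of:
   - all $\mathrm{Sel}(j+1,u',uw)$ with $u'\in\Gamma^{2^{j+1}}$, if $j<p-1$;
   - all $\mathrm{Win}(\omega)$ with $\delta(\hat q(\omega),uw)\in F$, if $j=p-1$.

   In both cases at most one gate of the second group is on at time $t-1$, and one is on exactly when $\delta(q_{t-1-k_{j+1}},uw)\in F$. Now $t-1-k_{j+1}=t-k_j-2^j$ is the time just before the block $u$. The threshold is therefore reached exactly when the block spells $u$ and $\delta(q_{t-k_j},w)\in F$.

5. The output reads all selectors of level $0$. For these, $w$ is empty and $k_0=0$, so one of them is on at time $t$ exactly when $q_t\in F$.

By induction on $t$, the circuit recognizes the language of the DFA.

**The cost.** There are at most $P^{3k}$ window gates, and there are $|\Gamma|^{2^{j+1}-1}$ selectors of level $j$. Each selector feeds exactly one gate. The following table gives upper bounds, with letters counted as stage $0$ of Del.

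| Wires | Number | Ratio of multiplicities | Cost |
|---|---|---|---|
| Del → Del | $4kP$ | $P^{16}$ | $4kP^{17}$ |
| Del → Win | $6kP^{3k}\le P^{4k}$ | $P^{6\cdot2^p-16k}\le P^{-4k}$ | $1$ |
| Win → Del | $P^{3k}$ | $P^{16-6\cdot2^p}$ | $1$ |
| Win → level $p-1$ | $P^{3k+2^p}$ | $P^{-4\cdot2^p}$ | $1$ |
| level $j+1$ → level $j$ | $P^{4\cdot2^j}$ | $P^{-4\cdot2^j}$ | $1$ |
| level $0$ → output | $P$ | $P^{-4}$ | $1$ |
| Del → level $j$ | $P^{2\cdot2^j}$ | $P^{4\cdot2^j-16k_j}$ | $P^{12}$ |

In the last row, the exponent $6\cdot2^j-16k_j$ equals $6,12,8$ for $j=0,1,2$, and it is negative for $j\ge3$. The total cost is at most
$$4kP^{17}+(p+3)+pP^{12}\le5kP^{17}.$$
Lemma 7 gives a saturated SRN with the all-ones initial vector and
$$\|\theta\|^2\le(20kP^{17}+2)\beta^2\le162\,P^{17}\beta^2\log_2n.$$

**Width and precision.** The number of gates, the thresholds and the multiplicities are all at most $N=P^{O(k)}=n^{O(1)}$. By Lemma 7, the width is $n^{O(1)}$. Since inputs and hidden values are binary, every weight and every partial sum of an affine part is $\beta/A_*$ times an integer of absolute value $O(NA_*)=n^{O(1)}$. When $\beta$ is a power of two, these numbers are exactly representable in the stated formats, provided $C_2$ is large enough. ∎
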